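\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\G}{\mathbb{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MinM}{\mathrm{MinM}}
\newcommand{\aut}{\mathrm{aut}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title[The threshold for monochromatic subgraphs]{The Threshold for Monochromatic Subgraphs in Vertex Colorings of a Random Graph}
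\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study colorings of the vertices of $\G(n,p)$ with a fixed number $k\ge2$ of colors in which no copy of a fixed graph $F$ is monochromatic. We prove that their existence has a sharp threshold, with a window of polynomially small relative width. This holds for every $F$ with at least one edge, apart from the known exception where $k=2$ and $F$ has maximum degree one. Once $p$ exceeds the threshold by a constant factor, with high probability every coloring has linearly many monochromatic copies. If no subgraph of $F$ of maximum $1$-density properly contains another, then the normalized threshold also converges. For strictly $1$-balanced graphs on at least three vertices, this proves a conjecture of Dandi, Gamarnik and Zhu. For these graphs we further show that the limiting minimum number of monochromatic copies per vertex becomes positive at the same point, with critical exponent one.
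\end{abstract}

\maketitle

\section{Introduction}

A basic question of Ramsey theory is when every coloring of a graph must contain a monochromatic copy of a given graph $F$. For vertex colorings of the Erd\H{o}s--R\'enyi graph $\G(n,p)$, a classical theorem of \L uczak, Ruci\'nski and Voigt \cite{LRV} answers it up to a constant factor in $p$. Write $v(H)$ and $e(H)$ for the numbers of vertices and edges of $H$, and let
\[
d_1(H)=\frac{e(H)}{v(H)-1},\qquad m_1(F)=\max\{d_1(H):H\subseteq F,\ v(H)\ge2\}.
\]
The graph $F$ is \emph{strictly $1$-balanced} if only $H=F$ attains this maximum. Fix the number $k$ of colors. Let $\MinM(G,F)$ be the least number of copies of $F$ in $G$ whose vertices all have the same color, the minimum being over all $k$-colorings of $V(G)$. Copies need not be induced. We abbreviate
\[
\G_c=\G\bigl(n,cn^{-1/m_1(F)}\bigr)
\]
and assume throughout that
\begin{equation}\label{eq:A}
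k\ge2,\quad e(F)\ge1,\quad\text{and if $k=2$, then $F$ has a vertex of degree at least two.}
\end{equation}
The theorem of \cite{LRV} provides constants $0<c_-<c_+$ such that, with high probability (whp), $\MinM(\G_c,F)=0$ when $c\le c_-$ and $\MinM(\G_c,F)>0$ when $c\ge c_+$. The last condition in \eqref{eq:A} is necessary. Without it, a bounded number of disjoint triangles forces a monochromatic $F$, and these triangles appear with probability bounded away from zero for every $c>0$.

Much less is known between $c_-$ and $c_+$. Using Friedgut's criterion \cite{Fri}, Friedgut and Krivelevich \cite{FK} proved that the threshold is sharp for graphs satisfying a strong form of strict balance, a class which includes the cliques. Ordinary colorability, that is $F=K_2$ and $k\ge3$, was treated by Achlioptas and Friedgut \cite{AF}; see \cite{FKSS} for edge colorings. These results leave general $F$ open, and they do not show that the normalized threshold converges.

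Dandi, Gamarnik and Zhu \cite{DGZ} studied $\MinM(\G_c,F)$ for two colors and strictly $1$-balanced $F$. By comparing the copies of $F$ with a random hypergraph, they showed that $\MinM(\G_c,F)/n$ has a limit $m(F,c)$. They conjectured that there is also a constant $c^*$ such that $\MinM(\G_c,F)$ is whp exactly zero for $c<c^*$ and whp positive for $c>c^*$. Their model for this was the satisfiability conjecture, which has since been proved by Carenini \cite{Car}; see also \cite{OA1,Gam}. Zakharov \cite{Zak} then proved that the $2$-colorability threshold of random hypergraphs converges.

The comparison of \cite{DGZ} does not transfer the last result to $\G_c$, since it ignores $o(n)$ copies of $F$. For triangles there are of order $n^{2/3}$ pairs of copies sharing an edge, and all of them must be colored correctly. When $F$ is not strictly $1$-balanced, overlaps are typical.

Our first result establishes sharpness in the full generality of \cite{LRV}.

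\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:A}. There exist $\theta>0$ and a sequence $c_n\in[c_-,c_+]$ with the following properties.
\begin{enumerate}
\item[(a)] Whp $\MinM(\G_c,F)=0$ if $c\le c_n-n^{-\theta}$, and whp $\MinM(\G_c,F)>0$ if $c\ge c_n+n^{-\theta}$.
\item[(b)] For every $\eps>0$ there is $\delta>0$ such that, for $c\ge c_n+\eps$ and large $n$, with probability at least $1-e^{-\delta n}$ every $k$-coloring of $\G_c$ has at least $\delta n$ vertex-disjoint monochromatic copies of $F$.
\end{enumerate}
\end{theorem}

Our second result gives convergence for a class containing the strictly $1$-balanced graphs.

\begin{theorem}\label{thm:limit}
Assume \eqref{eq:A}, and suppose that no subgraph $H\subseteq F$ with $d_1(H)=m_1(F)$ properly contains another such subgraph. Then $c_n$ converges to a constant $c^*=c^*(F,k)$. Thus whp $\MinM(\G_c,F)=0$ for fixed $c<c^*$, and whp $\MinM(\G_c,F)=\Omega(n)$ for fixed $c>c^*$.
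\end{theorem}

This proves the conjecture of \cite{DGZ} for every strictly $1$-balanced graph other than $K_2$, for which it fails as explained above. We do not prove that $c_n$ converges for the graphs outside Theorem~\ref{thm:limit}, such as trees with at least three vertices. Our last result identifies $c^*$ with the transition of $m(F,c)$ and finds the critical exponent.

\begin{theorem}\label{thm:exponent}
Let $F$ be strictly $1$-balanced with $r$ vertices and $s\ge1$ edges, let $k\ge2$, and suppose $(r,k)\ne(2,2)$. The limit in probability $m(F,c)$ of $\MinM(\G_c,F)/n$ vanishes if and only if $c\le c^*$, and
\[
m(F,c^*+\eps)=\eps^{1+o(1)}\qquad\text{as }\eps\downarrow0.
\]
Moreover $(c^*)^s/\aut(F)$ depends only on $r$ and $k$, where $\aut(F)$ is the number of automorphisms of $F$. For $k=2$ it is the $2$-colorability threshold of the random $r$-uniform hypergraph, measured in hyperedges per vertex.
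\end{theorem}

All three theorems rest on Proposition~\ref{prop:absorb}: if all but $o(n)$ vertices of $\G_c$ can be colored without a monochromatic $F$, then all vertices can be so colored at a slightly smaller density. We do not use Friedgut's criterion. Instead we add random constraints and follow the time at which colorability is lost, as in the recent work on satisfiability \cite{OA1,Gam}. For satisfiability, approximate and exact solutions were related by a deletion estimate in \cite{OA2}; see also \cite{Pan}. Our Corollary~\ref{cor:deletion} is an estimate of that kind.

The main new ingredient is Proposition~\ref{prop:vertex}, which says that the time gained by deleting one vertex has tails lighter than any power. To put the vertex back, we try to recolor a large neighborhood of it. If this fails, then the boundary of the neighborhood contains an improbable configuration. We give up recoloring near that configuration and try again with the rest of the boundary, whose randomness has not been used. Repeated failure is then very unlikely. This argument draws on frozen-variable estimates in the spirit of \cite{AM}, on the closure operation of \cite{SS}, and on the duality between spread measures and fractional covers \cite{Tal,FKNP}.

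\subsection*{Organization}
Section~\ref{sec:tight} replaces $F$ by its densest subgraphs. Section~\ref{sec:single} reduces Proposition~\ref{prop:absorb} to the one-vertex estimate. Section~\ref{sec:extend} prepares for the proof of that estimate, which is given in Section~\ref{sec:vertex}. We prove Theorem~\ref{thm:sharp} in Section~\ref{sec:sharp}, and Theorems~\ref{thm:limit} and~\ref{thm:exponent} in Section~\ref{sec:limit}. The inequalities of Harris and Janson and the bounded differences inequality can be found in \cite{JLR}. All asymptotic statements remain valid along subsequences of $n$.

\section{Reduction to tight subgraphs}\label{sec:tight}

Let $d=m_1(F)\ge1$, and for a multigraph $J$ put
\[
\psi(J)=v(J)-e(J)/d.
\]
Let $\rho=1/e(H)$ for some $H\subseteq F$ with $d_1(H)=d$. All values of $\psi$ are integer multiples of $\rho$, and $\rho\le1/d$. A graph is called nonempty if it has a vertex. Every nonempty subgraph of $F$ has $\psi\ge1$.

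A simple graph $A$ with at least two vertices is \emph{tight} if $\psi(A)=1$ and all its nonempty subgraphs have $\psi\ge1$. Tight graphs are connected. A subgraph of a tight graph with $\psi=1$ is a single vertex or is itself tight. If a tight graph $A$ shares a vertex with $J$, then
\begin{equation}\label{eq:add}
\psi(J\cup A)=\psi(J)+1-\psi(J\cap A)\le\psi(J).
\end{equation}
Adding tight graphs one at a time, we see that a connected union $B$ of tight graphs satisfies
\begin{equation}\label{eq:min}
\psi(B)\le\psi(J)\quad\text{for all nonempty }J\subseteq B;\qquad\text{in particular }\psi(B)\le1.
\end{equation}

We call the maximal tight subgraphs of $F$ its \emph{clumps}. They are induced, and by \eqref{eq:add} they are vertex-disjoint. A \emph{pattern} is a tuple $\bH=(H_1,\dots,H_k)$ of clumps, where for $k=2$ we require both clumps to have at least three vertices.

Let $D(G)$ be the least number of vertices whose deletion leaves a graph that can be $k$-colored with no monochromatic $F$.Define $D_{\bH}(G)$ in the same way, forbidding copies of $H_i$ in color $i$ for each $i$. Clearly $D\le D_{\bH}$. Changing the edges at one vertex changes either quantity by at most one. Hence, for $X=D(\G_c)$ or $X=D_{\bH}(\G_c)$,
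\begin{equation}\label{eq:conc}
\PP(|X-\EE X|\ge t)\le2e^{-2t^2/n}.
\end{equation}
Set $\kappa=\rho/(2v(F)+2e(F))$, so that $\kappa\le1/6$.

\begin{lemma}\label{lem:pattern}
Let $c=c(n)$ be bounded away from $0$ and $\infty$, let $n^{-\kappa}\le\delta=\delta(n)\to0$, and put $\eps=\delta^\kappa$. If $\EE D(\G_c)\le\delta n$, then for some pattern $\bH$, possibly depending on $n$, whp
\[
D_{\bH}(\G_{c-\eps})\le(kv(F)+3)\delta n.
\]
\end{lemma}

\begin{proof}
Let $G'\sim\G_{c-\eps}$ and $G''\sim\G_\eps$ be independent. Their union is stochastically dominated by $\G_c$. We first show that whp the following holds: every set $X$ for which $G'[X]$ has at least $\delta n$ disjoint copies of each clump spans a copy of $F$ in $G'\cup G''$.

Partition $V(F)$ into \emph{parts}, namely the clumps and the remaining single vertices. Fix $G'$ and $X$. Greedily choose $m=\lfloor\delta n/v(F)\rfloor$ labeled copies of each part in $G'[X]$, all vertex-disjoint. Any choice of one copy per part gives a copy of $F$, provided that $G''$ supplies the edges between parts. If $F$ has no such edges, we are done. Otherwise suppose that some $i\ge2$ parts span $f$ such edges. The subgraph of $F$ induced by these parts has $\psi=i-f/d$, which is at least $1+\rho$ by maximality of the clumps. Therefore
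\[
m^i(\eps n^{-1/d})^f=\Omega\bigl(\delta^{v(F)+e(F)}n^{1+\rho}\bigr)=\Omega(n^{1+\rho/2}).
\]
By Janson's inequality, all choices fail with probability $\exp(-\Omega(n^{1+\rho/2}))$. A union bound over $X$ proves the claim.

With probability at least $1/2$, we can delete at most $2\delta n$ vertices of $G'\cup G''$ and color the rest without a monochromatic $F$. By the claim, each color class $i$ then has fewer than $\delta n$ disjoint copies in $G'$ of some clump $H_i$. If $k=2$ and $H_i=K_2$, then $F$ is a forest, and \eqref{eq:A} lets us replace $H_i$ by a component with at least three vertices. In each class, delete the vertices of a maximal family of disjoint copies of $H_i$. There are finitely many patterns, so one of them satisfies $D_{\bH}(G')\le(kv(F)+2)\delta n$ with probability bounded away from zero. Since $\delta n\ge n^{5/6}$, the lemma follows from \eqref{eq:conc}.
\end{proof}

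\section{Reduction to a single vertex}\label{sec:single}

Choose one vertex in each clump and identify the chosen vertices. The resulting union of the clumps is a tight graph $F^*$. Put $r=v(F^*)$, and note that $r\ge3$ if $k=2$. If $F$ is strictly $1$-balanced, then $F^*=F$.

Fix a pattern $\bH$ and a constant $C_0\ge1$. Let $G\sim\G(n,p)$ with $0\le p\le C_0n^{-1/d}$, and let $0<t_*\le C_0n$. Give each ordered $r$-tuple of distinct vertices an independent exponential clock of rate $n^{-r}$. The tuples whose clocks ring by time $t_*$ are the \emph{hyperedges}.

For $X\subseteq[n]$, a \emph{$j$-solution on $X$ at time $t$} is a map $\sigma:X\to[k]\cup\{*\}$ such that:
\begin{itemize}
\item at most $j$ vertices receive the symbol $*$, which is not a color;
\item for each $i$, no copy of $H_i$ in $G[X]$ has all its vertices colored $i$;
\item no tuple inside $X$ whose clock has rung by time $t$ is monochromatic.
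\end{itemize}
Let $\tau_j(X)$ be the first time in $[0,t_*]$ at which there is no $j$-solution on $X$, or $t_*$ if there is no such time. Write
\[
\tau_j=\tau_j([n]),\qquad \Delta_{j,v}=\tau_j([n]\setminus\{v\})-\tau_j\ge0.
\]

\begin{proposition}\label{prop:vertex}
For every $\beta>0$ there are a constant $C=C(F,k,C_0,\beta)$ and an event $\cG$ of probability $1-o(1)$ such that, for all $j\ge0$, $v\in[n]$ and $T\ge1$,
\[
\PP(\Delta_{j,v}>T,\ \cG)\le CT^{-\beta}.
\]
\end{proposition}

We defer the proof to Section~\ref{sec:vertex} and first draw two consequences.

\begin{corollary}\label{cor:deletion}
For every $\beta>1$ there are a constant $C=C(F,k,C_0,\beta)$ and an event $\cG$ of probability $1-o(1)$ such that, for all $j\ge0$,
\[
\EE[(\tau_j-\tau_0)\one_{\cG}]\le Cn(j/n)^{1-1/\beta}.
\]
\end{corollary}

\begin{proof}
Suppose that $\tau_{j+1}>\tau_j$, and take a map which is a $(j+1)$-solution at all times before $\tau_{j+1}$. It has exactly $j+1$ starred vertices, and each of them satisfies $\tau_j([n]\setminus\{v\})\ge\tau_{j+1}$. Thus
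\[
(j+1)(\tau_{j+1}-\tau_j)^\beta\le\sum_v\Delta_{j,v}^\beta.
\]
Proposition~\ref{prop:vertex} with exponent $\beta+1$ gives $\EE[\Delta_{j,v}^\beta\one_\cG]=O(1)$. By Jensen's inequality,
$\EE[(\tau_{j+1}-\tau_j)\one_\cG]=O\bigl((n/(j+1))^{1/\beta}\bigr)$. Now sum over $j$.
\end{proof}

\begin{proposition}\label{prop:absorb}
Let $c=c(n)$ be bounded away from $0$ and $\infty$, and let $n^{-\kappa}\le\delta=\delta(n)\to0$. If $\EE D(\G_c)\le\delta n$, then whp $D(\G_{c-2\delta^\kappa})=0$.
\end{proposition}

\begin{proof}
Put $\eps=\delta^\kappa$ and $\eta=\delta^{2/3}$. Let $G\sim\G_{c-2\eps}$ and $G'\sim\G_\eps$ be independent. Lemma~\ref{lem:pattern} gives a pattern $\bH$ such that whp $D_{\bH}(G\cup G')\le(kv(F)+3)\delta n$. Run the above process on $G$ with $t_*=\eta n$.

Whp $G'$ contains $h=\lceil2\eta n\rceil$ disjoint copies of $F^*$. Indeed, otherwise some set of $rh$ vertices meets every copy. As $F^*$ is tight, Janson's inequality bounds the probability of this for a given set by
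\[
\exp\bigl(-\Omega(\eps^{e(F)}n)\bigr)\le\exp\bigl(-\Omega(\delta^{1/2}n)\bigr),
\]
and there are only $\exp(O(\eta\log(1/\eta)n))$ such sets.

Whp there are at most $h$ hyperedges. The expected number that intersect another hyperedge is $O(\eta^2n)=o(\delta n)$. The others, given their number, form a uniformly random family of disjoint tuples. By symmetry, the same is true of a randomly chosen family of that many disjoint labeled copies of $F^*$ in $G'$. We may therefore couple the clocks with $G'$, independently of $G$, so that whp all but at most $\delta n$ hyperedges span a copy of $F^*$ in $G'$.

Since $F^*$ contains every $H_i$, these hyperedges are not monochromatic in a partial coloring that attains $D_{\bH}(G\cup G')$. Star one vertex of each remaining hyperedge. This shows that whp $\tau_j=\eta n$ for $j=\lceil(kv(F)+4)\delta n\rceil$. On the other hand, Corollary~\ref{cor:deletion} with $\beta=4$ gives
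\[
\EE[(\tau_j-\tau_0)\one_\cG]=O(\delta^{3/4}n)=o(\eta n).
\]
So whp $\tau_0>0$, which implies $D(G)\le D_{\bH}(G)=0$.
\end{proof}

\section{Extending colorings}\label{sec:extend}

Let $B$ be a connected multigraph all of whose subgraphs have $\psi\ge0$. For a vertex set $Y$, write $\psi(Y)=\psi(B[Y])$. A set $Z\subseteq V(B)$ is \emph{$\ell$-closed} if $\psi(Z\cup Y)\ge\psi(Z)$ whenever $|Y|\le\ell$. In particular, the empty set is $\ell$-closed. The next lemma is a relative version of the greedy coloring argument used in \cite{LRV}.

\begin{lemma}\label{lem:extend}
For every integer $L\ge1$ there is an integer $\ell$, independent of $B$, with the following property. If $Z$ is $\ell$-closed and $\psi(Z)\le L$, then every $k$-coloring of $Z$ extends to $B$ in such a way that each monochromatic tight subgraph either
\begin{enumerate}
\item[(i)] has all its vertices in $Z$, or
\item[(ii)] is a single edge disjoint from $Z$.
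\end{enumerate}
Case \textup{(ii)} occurs only if $d=1$ and $k=2$.
\end{lemma}

\begin{proof}
Put $b=\lfloor2d\rfloor+1$ and $\zeta=b/(2d)-1>0$. Take $\ell\ge\max\{(b+1)L/\zeta,\ 4L+2\}$.

\smallskip\noindent\textbf{The case $(d,k)\ne(1,2)$.}
Let $N$ be the set of vertices outside $Z$ with at least $d$ edges to $Z$. Since $Z$ is $\ell$-closed, each of them has exactly $d$ such edges, and $N$ is independent. Hence $\psi(Z\cup N')=\psi(Z)$ for all $N'\subseteq N$.

We claim that every nonempty set $Y$ disjoint from $Z\cup N$ has a vertex with at most $2d$ edges to $Z\cup N\cup Y$. If not, choose $b$ such edges at each vertex of $Y$, and let $N'$ be the set of their ends in $N$. Then
\[
0\le\psi(Z\cup N'\cup Y)\le\psi(Z)-\zeta|Y|.
\]
Thus $|N'\cup Y|\le(b+1)|Y|\le\ell$, although adding $N'\cup Y$ to $Z$ lowers $\psi$. This contradiction proves the claim.

We can therefore list the vertices, with $Z$ first and $N$ next, so that each vertex outside $Z$ has at most $2d$ edges to earlier vertices. Give each such vertex in turn a color that minimizes the number of its monochromatic edges to earlier vertices. This number is at most $2d/k\le d$, and for a vertex of $N$ it is at most $d/2$.

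Suppose that $A$ is a monochromatic tight subgraph with a vertex outside $Z$. Let $A_0=V(A)\cap Z$ if this set is nonempty. Otherwise let $A_0$ consist of the first vertex of $A$. The set $A_0$ spans at most $d(|A_0|-1)$ edges of $A$, whereas $e(A)=d(v(A)-1)$. So every other vertex of $A$ has exactly $d$ edges of $A$ to earlier vertices. The first of these other vertices, say $u$, therefore has $d$ edges of $A$ to $A_0$. If $A_0\subseteq Z$, then $u\in N$, which is impossible. Otherwise $d=1$, because $A$ is simple, and then $2d/k\ge d$ forces $k=2$. This case was excluded.

\smallskip\noindent\textbf{The case $(d,k)=(1,2)$.}
Now $B$ has at most one cycle, where two parallel edges count as a cycle. If $Z$ is empty, delete an edge of this cycle, if it exists, and color the remaining tree properly. Otherwise contract $Z$ to a vertex $z$ and discard loops. The resulting multigraph is connected and has cycle rank $\psi(Z)-\psi(B)\le L$. Since $Z$ is $\ell$-closed, every cycle through $z$ has more than $\ell$ edges.

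Delete an edge of the cycle avoiding $z$, if there is one. Then repeatedly take a remaining cycle and delete from it an edge which meets neither $z$ nor any previously deleted edge. At most $4L+2$ edges of the cycle are ruled out, so this is possible. We end with a tree, and the deleted edges form a matching disjoint from $Z$. Color properly along the tree, outward from $Z$. Apart from edges inside $Z$, only matching edges can be monochromatic.
\end{proof}

To construct closed sets, define $\cl(X)$ by starting from $X$ and repeatedly adding an inclusion-minimal set of at most $\ell$ vertices that lowers $\psi$, until no such set exists. Ties are broken by a fixed rule.

\begin{lemma}\label{lem:closure}
Let $I_1,\dots,I_m\subseteq V(B)$ have total size at most $L$. Put $Z_0=\emptyset$ and $Z_i=\cl(Z_{i-1}\cup I_i)$. Then $Z_m$ is $\ell$-closed, $\psi(Z_m)\le L$, and $|Z_m|\le L+L\ell/\rho$. Every component of $B[Z_m]$ meets $I_1\cup\dots\cup I_m$.
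\end{lemma}

\begin{proof}
The sets $I_i$ raise $\psi$ by at most $L$ in total. Every other addition lowers it by at least $\rho$, and $\psi$ stays nonnegative. So there are at most $L/\rho$ other additions. In such an addition, a component with no edge to the current set would contribute $\psi\ge0$ and could be omitted, contrary to minimality.
\end{proof}

We shall apply these lemmas to neighborhoods in the process of Section~\ref{sec:single}. For bookkeeping only, place a copy of $F^*$ on each hyperedge, using new edges that are distinct from all other edges. The \emph{cells} are these copies, together with the tight subgraphs of $G$ on at most $r$ vertices. Given a vertex $v$, let $W_0=\{v\}$. For $i\ge1$, let $B_i=B_i(v)$ be the union of $v$ and all cells meeting $W_{i-1}$, and let $W_i=V(B_i)$.

We also need two statistics of $G$. Add an auxiliary vertex $u_0$, joined to each vertex of $[n]$ independently with probability $C_0n^{-1/d}$, and consider the tight subgraphs on at most $r$ vertices that contain $u_0$. Conditionally on $G$, let $w(x)$ be the expected number of them that contain $x\in[n]$, and let $w'$ be the expected number of pairs $A,A'$ of them with $\psi(A\cup A')<1$.

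\begin{lemma}\label{lem:local}
Fix positive integers $R$ and $m$.
\begin{enumerate}
\item[(a)] Whp $\psi(B_{R+1}(v))\ge0$ for every $v$.
\item[(b)] For each $v$ and $K\ge1$, with probability $1-O(K^{-m}+n^{-m})$,
\begin{equation}\label{eq:regular}
v(B_{R+1})+e(B_{R+1})\le K,\qquad n\sum_xw(x)^2\le K,\qquad w'\le n^{-\rho/2}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
A tuple is a hyperedge with probability at most $C_0n^{1-r}=C_0n^{-e(F^*)/d}$. So a union $J$ of boundedly many cells, of a given shape and with $i$ prescribed vertices, occurs $O(n^{\psi(J)-i})$ times in expectation.

(a) Suppose that $\psi(B_{R+1}(v))<0$. Starting from $v$, add the cells of $B_1$ one at a time, then the remaining cells of $B_2$, and so on. By \eqref{eq:add}, $\psi$ never increases. Up to the moment when it becomes negative, at most $1/\rho+1$ cells have lowered it. Keep these cells. For each of them, also keep at most $r^2$ earlier cells that cover its intersection with the earlier union. For each cell kept so far, also keep a chain of at most $R$ earlier cells that connects it to $v$.

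Add only the kept cells, in the original order. None of them raises $\psi$, and the cells that lowered it before lower it by the same amounts. We obtain a union of boundedly many cells with $\psi\le-\rho$. The expected number of such unions is $O(n^{-\rho})$.

(b) It suffices to show that $e(B_{R+1})$, $n\sum_xw(x)^2$ and $n^\rho w'$ have bounded moments of every fixed order $h$. The first quantity is at most $r^2$ times the number of chains of at most $R+1$ cells starting at $v$. The union of $h$ such chains has $\psi\le1$ by \eqref{eq:min}, and it has one prescribed vertex. This gives the bound.

For the other two quantities, express a power as a count of configurations with a separate auxiliary vertex for each factor. A configuration counted by $w(x)^{2h}$ is a connected union of tight graphs with $2h+1$ prescribed vertices. Thus $\EE w(x)^{2h}=O(n^{-2h})$, and Jensen's inequality bounds the $h$th moment of $n\sum_xw(x)^2$. A configuration counted by $(w')^h$ has $h$ prescribed vertices and at most $h$ components. By \eqref{eq:min}, each component has $\psi\le1-\rho$. Hence $\EE (w')^h=O(n^{-\rho h})$.
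\end{proof}

\section{Reinserting a vertex}\label{sec:vertex}

This section proves Proposition~\ref{prop:vertex}. We begin with two standard facts about product measures. The first uses sequential testing as in \cite{Rio}. The second is a weak form of the fractional expectation-threshold theorem \cite{Tal,FKNP}, which is enough for our purpose.

\begin{lemma}\label{lem:scan}
Let $X$ be a random subset of a finite set whose elements are included independently. Scan given subsets $S_1,\dots,S_m$ in order, and select $S_i$ if it lies in $X$ and is disjoint from all previously selected sets. The set of selected indices can be coupled to lie inside a random set that contains each $i$ independently with probability $\PP(S_i\subseteq X)$.
\end{lemma}

\begin{proof}
The history before step $i$ says that the selected sets lie in $X$, and that a decreasing event holds for the remaining elements. If $S_i$ avoids the selected sets, then Harris' inequality bounds its conditional probability of selection by $\PP(S_i\subseteq X)$.
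\end{proof}

\begin{lemma}\label{lem:cover}
Let $K\ge1$ and $M=2K^2$. Give each element $a$ of a finite set a weight $0<\pi_a\le1/M$, and write $\pi(Q)=\prod_{a\in Q}\pi_a$. Let $X$ contain each $a$ independently with probability $M\pi_a$. Let $\mathcal U$ be a family of nonempty sets of size at most $K$, and suppose that $X$ contains a member of $\mathcal U$ with probability at most $1/2$. Then there are numbers $g(Q)\ge0$, indexed by the nonempty sets $Q$, such that
\[
\sum_{Q\subseteq S}g(Q)\ge1\quad\text{for all }S\in\mathcal U,\qquad\sum_Qg(Q)K^{|Q|}\pi(Q)\le1.
\]
\end{lemma}

\begin{proof}
If not, linear programming duality gives a probability measure $\lambda$ on $\mathcal U$ such that $\lambda\{S:S\supseteq Q\}\le K^{|Q|}\pi(Q)$ for all $Q$. Let
$Y=\sum_S\lambda(S)\one_{\{S\subseteq X\}}/(M^{|S|}\pi(S))$.
Then $\EE Y=1$ and
\[
\EE Y^2=\sum_{S,S'}\frac{\lambda(S)\lambda(S')}{M^{|S\cap S'|}\pi(S\cap S')}
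\le\sum_S\lambda(S)\sum_{Q\subseteq S}\Bigl(\frac KM\Bigr)^{|Q|}\le\Bigl(1+\frac1{2K}\Bigr)^K<2.
\]
By the Cauchy--Schwarz inequality $\PP(Y>0)>1/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vertex}]
Set $\gamma=\rho/(100r^2)$ and $L=\lceil\beta/\gamma\rceil$. Take $\ell$ from Lemma~\ref{lem:extend}, and put
\[
R_0=L+L\ell/\rho,\qquad R_1=R_0+1/\rho.
\]
Let $\cG$ be the event that $\psi(B_{R_1+1}(u))\ge0$ for every vertex $u$. It holds whp by Lemma~\ref{lem:local}(a).

Fix $j$ and $v$. We may assume that $T$ is large and that $T\le C_0n$. Put
\[
K=T^\gamma,\qquad M=2K^2.
\]
On $\cG$, the sequence $\psi(B_i(v))$, $i\le R_1+1$, is nonincreasing and stays in $[0,1]$. It therefore drops at most $1/\rho$ times. So some $R\in[R_0,R_1]$ satisfies
\begin{equation}\label{eq:clean}
\psi(B_{R+1})=\psi(B_R)\ge0.
\end{equation}
Fix a deterministic $R$ in this range. Let $\cE$ be the event that $\Delta_{j,v}>T$ and that \eqref{eq:regular} and \eqref{eq:clean} hold. By Lemma~\ref{lem:local}(b), it suffices to prove $\PP(\cE)=O(T^{-\beta})$.

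\medskip\noindent\textbf{Step 1: the boundary.}
Write $W=W_R$, $U=W_R\setminus W_{R-1}$ and $V'=[n]\setminus W$. A \emph{link at} $u\in U$ is either a pair $ux$ with $x\in V'$, or an $r$-tuple consisting of $u$ and $r-1$ vertices of $V'$. It is \emph{present} if it is an edge of $G$ or a hyperedge, respectively. Give the two kinds of links the weights $C_0n^{-1/d}$ and $C_0n^{1-r}$. Both weights are at most $1/M$.

Let $\cF$ be the $\sigma$-field generated by $W_{R-1}$, $W_R$, and all edge indicators and clocks other than those of links. For $Z\subseteq W$, let $\cF_Z$ also include the indicators and clocks of the links at $Z\cap U$.

The cells that make up $B_R$ lie inside $W$, so they use no links. Hence removing links does not change $B_1,\dots,B_R$. It follows that $B_R$ is $\cF$-measurable. It also follows that, with the other variables fixed, the event that $W_{R-1}$ and $W_R$ take given values is decreasing in the links. By Harris' inequality, every set $Q$ of links at $U\setminus Z$ satisfies
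\begin{equation}\label{eq:harris}
\PP(\text{all links of $Q$ are present}\mid\cF_Z)\le\pi(Q).
\end{equation}
The same event does not involve the clocks of tuples inside $V'$. Given $W_{R-1}$, $W_R$ and all other variables, these clocks therefore keep their original law.

From now on we work on the $\cF$-measurable event that $\psi(B_R)\ge0$ and $|W|\le K$. By \eqref{eq:min}, Lemmas~\ref{lem:extend} and~\ref{lem:closure} apply to $B=B_R$. Call $Z$ \emph{admissible} if $Z=Z_m$ for some $m\ge0$, where
\[
Z_0=\emptyset,\qquad Z_i=\cl(Z_{i-1}\cup I_i),\qquad\emptyset\ne I_i\subseteq U\setminus Z_{i-1},\qquad\sum_{i\le m}|I_i|<L.
\]
An admissible set has at most $R_0$ vertices, and each of its components meets $U$. Every vertex of $U$ has distance at least $R\ge R_0$ from $v$ in $B_R$. Thus \emph{no admissible set contains $v$}.

\medskip\noindent\textbf{Step 2: blocking sets.}
A \emph{pendant at} $u\in U$ is one of the following:
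\begin{itemize}
\item a tight graph $A$ on at most $r$ vertices with $u\in V(A)$ and $A-u\subseteq G[V']$, whose links are its edges at $u$;
\item a tuple that is a link at $u$, whose only link is the tuple itself.
\end{itemize}
The links of a pendant need not be present.

Fix an admissible $Z$ and a map $\xi:Z\to[k]\cup\{*\}$. Replace its stars by color $1$, and extend it by a fixed rule to a coloring $\chi$ of $W$ as in Lemma~\ref{lem:extend}. For a map $\sigma$ on $V'\cup Z$ that agrees with $\xi$, let $\bar\sigma$ be its extension to $[n]$ given by $\chi$ on $W\setminus Z$.

For a family $\cC$ of maps on $V'\cup Z$, let $\tau(\cC)$ be the first time at which $\cC$ contains no $j$-solution on $V'\cup Z$, capped at $t_*$. Let $\cC_\xi$ be the family of maps that agree with $\xi$. For a set $S$ of links at $U\setminus Z$, let $\cC_{\xi,S}$ consist of those $\sigma\in\cC_\xi$ for which no pendant with all its links in $S$ is monochromatic under $\bar\sigma$. We say that $S$ \emph{blocks} $(Z,\xi)$ if
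\[
\tau(\cC_{\xi,S})<\tau(\cC_\xi)-T.
\]
Blocking sets are nonempty, their supersets also block, and the family of blocking sets is $\cF_Z$-measurable. Let $\xi_Z$ maximize $\tau(\cC_\xi)$, with ties broken by a fixed rule. Since $v\notin Z$,
\begin{equation}\label{eq:best}
\tau(\cC_{\xi_Z})=\tau_j(V'\cup Z)\ge\tau_j([n]\setminus\{v\}).
\end{equation}

We claim that \emph{on $\cE$, for every admissible $Z$, some set of at most $K$ present links blocks $(Z,\xi_Z)$.} Take the pendants at $U\setminus Z$ whose links are all present, and let $S$ be the set of their links. These pendants are cells of $B_{R+1}$, so $|S|\le K$. Let $\sigma\in\cC_{\xi_Z,S}$. Let $A$ be a copy of some $H_i$ in $G$, or the cell of a hyperedge, and suppose that $A$ meets $W\setminus Z$. We check that $A$ is not monochromatic under $\bar\sigma$. By \eqref{eq:add} and \eqref{eq:min},
\[
\psi(B_{R+1})\le\psi(B_R\cup A)=\psi(B_R)+1-\psi(A\cap B_R).
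\]
So \eqref{eq:clean} gives $\psi(A\cap B_R)=1$, and there are two cases.

If $A\cap B_R$ is a single vertex, then $A$ does not meet $W_{R-1}$. It is therefore a pendant at a vertex of $U\setminus Z$, with its links in $S$. Hence it is not monochromatic.

Otherwise $A\cap B_R$ is tight and has a vertex outside $Z$. By Lemma~\ref{lem:extend}, it is not monochromatic unless $(d,k)=(1,2)$ and it is a single edge disjoint from $Z$. In that case $A$ has at least three vertices, so $A\not\subseteq B_R$, and both ends of the edge lie in $U$. Moreover $A$ is a subgraph of $G$, because the cell of a hyperedge shares no edge with another cell. Being connected, $A$ has an edge from one of these two ends to $V'$. Since $d=1$, this edge is itself a pendant, and it belongs to $S$. So again $A$ is not monochromatic.

Consequently $\bar\sigma$ is a $j$-solution on $[n]$ whenever $\sigma$ is a $j$-solution on $V'\cup Z$. Thus $\tau(\cC_{\xi_Z,S})\le\tau_j$. Together with \eqref{eq:best} and $\Delta_{j,v}>T$, this proves the claim.

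\medskip\noindent\textbf{Step 3: even a denser random boundary rarely blocks.}
Let $\tilde S$ be an independent random set of links at $U\setminus Z$, containing each link with $M$ times its weight as probability. Call $Z$ \emph{flexible} if, for every $\xi$, the set $\tilde S$ blocks $(Z,\xi)$ with probability at most $1/2$, where only $\tilde S$ is random. This property is $\cF_Z$-measurable. We prove that
\begin{equation}\label{eq:flexible}
\PP(\cE\text{ holds and some admissible set is not flexible})=O(T^{-\beta}).
\end{equation}
Condition on everything except the clocks inside $V'$, and assume \eqref{eq:regular}. Fix $Z$ and $\xi$.

We first replace pendants by constraints on single vertices. A graph pendant at $u$ is \emph{minimal} if none of its proper tight subgraphs contains $u$. Tuple pendants are also called minimal. Every pendant contains a minimal one. For each minimal pendant $A$ at $u\in U\setminus Z$, choose a vertex $x(A)\ne u$ of $A$, and associate with $A$ the \emph{pin}
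\[
\sigma(x(A))\ne\chi(u).
\]
If this pin holds, then no pendant containing $A$ is monochromatic.

Suppose that two distinct minimal pendants $A,A'$ at $u$ share a link. They are then graphs. Their intersection contains an edge at $u$ and is a proper subgraph of one of them, so it is not tight. Hence $\psi(A\cup A')<1$. The probability that $\tilde S$ contains all the links of such a pair is at most $KM^{2r}w'\le1/8$.

Apply Lemma~\ref{lem:scan} to the link sets of the minimal pendants. It gives a random family $\mathcal P$ that contains each minimal pendant $A$ independently, with the probability $b_A$ that its links lie in $\tilde S$. With probability at least $7/8$, the family $\mathcal P$ contains every minimal pendant whose links lie in $\tilde S$. This coupling does not involve the clocks inside $V'$. For $Y\subseteq V'$, the Cauchy--Schwarz inequality and \eqref{eq:regular} give
\begin{equation}\label{eq:intensity}
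\sum_{A:\,x(A)\in Y}b_A\le KM^r\sum_{x\in Y}\Bigl(w(x)+\frac{C_0r^2}{n}\Bigr)\le K^{3r}\sqrt{|Y|/n}.
\end{equation}
In particular, $|\mathcal P|\le N:=\lfloor8K^{3r}\rfloor$ with probability at least $7/8$.

Next we estimate the cost of one pin. Call $x\in V'$ \emph{frozen} for a family $\cC$ if, for some color $i$, imposing $\sigma(x)\ne i$ lowers $\tau(\cC)$ by more than $\sqrt T$. Put $y=K^{-14r}$, and call $\cC$ \emph{stiff} if more than $yn$ vertices are frozen. We claim that, for any $\cC$ chosen independently of the clocks inside $V'$,
\begin{equation}\label{eq:stiff}
\PP(\cC\text{ is stiff})\le\exp\bigl(-(y/2k)^r\sqrt T\bigr)\le e^{-T^{1/4}}.
\end{equation}
Let $t_1$ be the first time at which there are a color $i$ and a set $Y\subseteq V'$ of more than $yn/k$ vertices that have color $i$ in every $j$-solution in $\cC$. This is a stopping time. If $\cC$ is stiff, then $t_1\le\tau(\cC)-\sqrt T$. In that case no tuple inside $Y$ can ring before time $t_1+\sqrt T$, since it would destroy all solutions. As $yn/k\ge2r$, the clocks of these tuples have total rate at least $(y/2k)^r$. The memoryless property proves \eqref{eq:stiff}.

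Now expose $\mathcal P$ in a fixed order and impose its first $N$ pins one at a time, starting from $\cC_\xi$. By \eqref{eq:stiff} and Markov's inequality, outside a set of clock values of probability at most $8Ne^{-T^{1/4}}$, the conditional probability that we ever impose a pin on a stiff family is at most $1/8$. Fix clock values outside this set. If the current family is not stiff, then \eqref{eq:intensity} shows that the next pin falls on a frozen vertex with probability at most $K^{3r}\sqrt y=K^{-4r}$. Over $N$ pins these probabilities add up to at most $1/8$.

We have excluded four events, each of probability at most $1/8$. Outside them, the maps in $\cC_\xi$ that satisfy all pins of $\mathcal P$ belong to $\cC_{\xi,\tilde S}$, and the pins lower $\tau$ by at most $N\sqrt T\le T$ in total. So $\tilde S$ blocks $(Z,\xi)$ with probability at most $1/2$. There are at most $((k+1)(K+1))^{R_0}$ pairs $(Z,\xi)$, and a union bound gives \eqref{eq:flexible}.

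\medskip\noindent\textbf{Step 4: repeated failure.}
For a flexible admissible $Z$, apply Lemma~\ref{lem:cover} to the sets of at most $K$ links that block $(Z,\xi_Z)$. This gives $\cF_Z$-measurable numbers $g_Z(Q)$. If $Z$ is not flexible, set $g_Z=0$. For a set $Q$ of links, let $I(Q)\subseteq U$ be the set of vertices at which they lie, so that $|I(Q)|\le|Q|$. For nonempty $I\subseteq U\setminus Z$, put
\[
Y_{Z,I}=\sum_{Q:\,I(Q)=I}g_Z(Q)\one_{\{\text{all links of $Q$ are present}\}}.
\]
This variable is $\cF_{Z\cup I}$-measurable, and \eqref{eq:harris} gives
\begin{equation}\label{eq:round}
\sum_IK^{|I|}\,\EE[Y_{Z,I}\mid\cF_Z]\le1.
\end{equation}

Consider all sequences $(I_1,\dots,I_m)$ with $\emptyset\ne I_i\subseteq U\setminus Z_{i-1}$, where $Z_i$ is defined as in Step~1, that stop at the first index $m$ for which $\sum_{i\le m}|I_i|\ge L$. The sets $Z_0,\dots,Z_{m-1}$ are admissible. Let
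\[
\Sigma=\sum_{(I_1,\dots,I_m)}\ \prod_{i=1}^mY_{Z_{i-1},I_i}.
\]
Suppose that $\cE$ holds and every admissible set is flexible. Step~2 then gives $\sum_IY_{Z,I}\ge1$ for every admissible $Z$, and hence $\Sigma\ge1$.

On the other hand, the first $i-1$ factors of each product are $\cF_{Z_{i-1}}$-measurable. Applying \eqref{eq:round} repeatedly, starting from the last factor, we obtain
\[
K^L\,\EE[\Sigma\mid\cF]\le\EE\Bigl[\sum_{(I_1,\dots,I_m)}\ \prod_{i=1}^mK^{|I_i|}Y_{Z_{i-1},I_i}\Bigm|\cF\Bigr]\le1.
\]
Thus $\PP(\Sigma\ge1\mid\cF)\le K^{-L}\le T^{-\beta}$. With \eqref{eq:flexible}, this gives $\PP(\cE)=O(T^{-\beta})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

Note that $\MinM(G,F)=0$ if and only if $D(G)=0$. For large $n$, the theorem of \cite{LRV} and continuity give $c_n\in[c_-,c_+]$ with
\[
\PP(D(\G_{c_n})=0)=1/2.
\]
By \eqref{eq:conc}, $\EE D(\G_{c_n})\le\sqrt n$. Proposition~\ref{prop:absorb} with $\delta=n^{-\kappa}$ now shows that whp $D(\G_c)=0$ for $c=c_n-2n^{-\kappa^2}$.

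Next take $c=c_n+2n^{-\kappa^2}$. If $\EE D(\G_c)\le n^{1-\kappa}$ along a subsequence, then Proposition~\ref{prop:absorb} gives $D(\G_{c_n})=0$ whp along that subsequence, contrary to the choice of $c_n$. So $\EE D(\G_c)>n^{1-\kappa}$ for large $n$, and \eqref{eq:conc} gives $D(\G_c)>0$ whp. By monotonicity, part (a) holds with $\theta=\kappa^2/2$.

For part (b), fix $\eps>0$. If $\EE D(\G_{c_n+\eps})=o(n)$ along a subsequence, we reach the same contradiction by taking $\delta=\max\{n^{-\kappa},\EE D(\G_{c_n+\eps})/n\}$. So there is $\delta'>0$ such that $\EE D(\G_{c_n+\eps})\ge2\delta'n$ for large $n$. By \eqref{eq:conc}, $D(\G_{c_n+\eps})\ge\delta'n$ except with exponentially small probability. In any coloring, deleting the vertices of a maximal family of disjoint monochromatic copies leaves no monochromatic copy. Such a family therefore has at least $\delta'n/v(F)$ members.\qed

\section{Limit existence}\label{sec:limit}

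In this section $F$ satisfies the hypothesis of Theorem~\ref{thm:limit}. Equivalently, all its clumps are strictly $1$-balanced. For a pattern $\bH$, count the copies of $H_i$ colored entirely with color $i$, and sum over $i$. Let $X_{\bH}(G)$ be the minimum of this sum over all $k$-colorings of $G$. The next lemma follows the route of \cite{DGZ}, namely a comparison with independent constraints followed by the interpolation of \cite{BGT}.

\begin{lemma}\label{lem:limit}
For each pattern $\bH$ and fixed $c>0$, the ratio $X_{\bH}(\G_c)/n$ converges in $L^1$ to a constant $x_{\bH}(c)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:scan} to the edge sets of all copies in $K_n$ of the isomorphism types occurring in $\bH$. If two distinct copies share an edge, then strict balance shows that their union has $\psi\le1-\rho$. So the expected number of copies that are present in $\G_c$ but not selected is $O(n^{1-\rho})$. The independent family given by the lemma has the same expected size as the family of present copies. Hence the two families differ in $O(n^{1-\rho})$ members in expectation.

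At the cost of $O(1)$ further expected changes, we may replace the independent family by the following model. For each type $H$, put $\alpha_H=c^{e(H)}/\aut(H)$ and take a Poisson number, with mean $\alpha_Hn$, of independent uniform tuples in $[n]^{v(H)}$. Such a tuple is \emph{violated} if all its entries have the same color $i$ and $H_i\cong H$. Let $X_n$ be the minimum number of violated tuples. Adding a tuple changes $X_n$ by at most one, so $\operatorname{Var}X_n=O(n)$ by the Efron--Stein inequality. It remains to show that $\EE X_n$ is subadditive.

Split $[n]$ into sets $V_1,V_2$ of sizes $n_1,n_2$. For $t\in[0,1]$, sample each tuple from $[n]$ with probability $t$, and from $V_a$ with probability $(1-t)n_a/n$ for $a=1,2$. Call two vertices equivalent if they have the same color in every optimal coloring. For a type $H$, let $\mathcal K_H$ be the set of equivalence classes whose color lies in $\{i:H_i\cong H\}$ in every optimal coloring. A new tuple of type $H$ raises the minimum exactly when it lies inside a member of $\mathcal K_H$. So the derivative in $t$ of the expected minimum is
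\[
\sum_H\alpha_Hn\,\EE\sum_{Y\in\mathcal K_H}\biggl[\Bigl(\frac{|Y|}{n}\Bigr)^{v(H)}-\sum_{a=1}^2\frac{n_a}n\Bigl(\frac{|Y\cap V_a|}{n_a}\Bigr)^{v(H)}\biggr],
\]
which is nonpositive by convexity. Thus $\EE X_n\le\EE X_{n_1}+\EE X_{n_2}$, and Fekete's lemma applies.
\end{proof}

\begin{remark}
For a single type, the comparison in the first paragraph is \cite[Corollary~2.4]{DGZ}. There it is deduced from the exact coupling of \cite[Theorem~1.6]{BHKMP}. We have argued directly because that coupling cannot hold as stated for $F=C_4$. The graph $K_{2,4}$ splits into two $4$-cycles in three ways. So for $p=n^{-3/4+\eps}$ with small $\eps>0$, a union of independent $4$-cycles, each chosen with probability $(1-o(1))p^4$, has about three times as many copies of $K_{2,4}$ as $\G(n,p)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Suppose that $\liminf c_n<c'<c<\limsup c_n$. Along a subsequence with $c_n>c$, we have $\EE D(\G_c)\le\sqrt n$. By Lemma~\ref{lem:pattern}, along a further subsequence some fixed pattern $\bH$ satisfies $D_{\bH}(\G_{c'})=o(n)$ whp.

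Let $a_u$ be the number of copies of the graphs $H_i$ in $\G_{c'}$ that contain the vertex $u$. As in Lemma~\ref{lem:local}, $\EE a_u^2=O(1)$. Give the deleted vertices arbitrary colors. The Cauchy--Schwarz inequality gives
\[
X_{\bH}(\G_{c'})\le\Bigl(D_{\bH}(\G_{c'})\sum_ua_u^2\Bigr)^{1/2},
\]
which is $o(n)$ in probability along the subsequence. Hence $x_{\bH}(c')=0$. Since $D\le D_{\bH}\le X_{\bH}$, Lemma~\ref{lem:limit} now gives $\EE D(\G_{c'})=o(n)$ along the whole sequence. This contradicts Theorem~\ref{thm:sharp}(b), because $\liminf c_n<c'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Here the only pattern is $(F,\dots,F)$, and $X_{\bH}(G)=\MinM(G,F)$. By the proof of Lemma~\ref{lem:limit},
\[
m(F,c)=x\bigl(c^s/\aut(F)\bigr),
\]
where $x(\alpha)$ is the limiting minimum number of monochromatic hyperedges per vertex in a random $r$-uniform hypergraph with $\alpha n$ hyperedges in expectation. The function $x$ depends only on $r$ and $k$, and it is nondecreasing and $1$-Lipschitz. By Theorem~\ref{thm:limit}, it vanishes exactly on $[0,\alpha^*]$, where $\alpha^*=(c^*)^s/\aut(F)$. In particular, $0<x(\alpha^*+\eta)\le\eta$ for $\eta>0$.

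For the lower bound, fix $\eta\in(0,1)$ and run the process of Section~\ref{sec:single} with $p=0$, $C_0=\alpha^*+1$ and $t_*=(\alpha^*+\eta)n$. At time $\alpha n$ it agrees with the above random hypergraph up to $O(1)$ expected changes. Since $x(\alpha^*+\eta/2)>0$, whp $\tau_0\le(\alpha^*+\eta/2)n$. Starring one vertex of each monochromatic hyperedge in an optimal coloring shows that whp $\tau_j=t_*$ for $j=\lceil2x(\alpha^*+\eta)n\rceil$. Letting $n\to\infty$ in Corollary~\ref{cor:deletion} gives
\[
\eta/2\le C\bigl(2x(\alpha^*+\eta)\bigr)^{1-1/\beta}
\]
for every $\beta>1$, with $C$ independent of $\eta$. Therefore $x(\alpha^*+\eta)=\eta^{1+o(1)}$. Since $c^*>0$, it follows that $m(F,c^*+\eps)=\eps^{1+o(1)}$.

Finally, take $p=0$ and $t_*=\alpha^*n$. Since $x(\alpha^*)=0$, whp $\tau_j=t_*$ for some $j=o(n)$. Corollary~\ref{cor:deletion} gives $\tau_0\ge(\alpha^*-o(1))n$ whp. So the hypergraph is whp colorable at each density below $\alpha^*$. At each larger density it is whp not colorable, because $x$ is positive there. For $k=2$, this identifies $\alpha^*$ with the threshold of \cite{Zak}.
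\end{proof}

\end{document}
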